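# Identifiability of Deep Polynomial Networks among All Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theorems for deep polynomial neural networks (PNNs) compare networks of one fixed architecture, and most of them need generic weights or a high activation degree. We prove that the function can determine the architecture as well. A network of constant width $n$ whose weight matrices have rank $n$ is the unique smallest network computing its function, among feedforward networks of any depth and wiring with activations of no larger degree. The result allows biases, skip connections and arbitrary polynomial activations. It has no exceptional weights in degree at least three, and in degree two it excludes one explicit sparse pattern. The proof rests on a description of the networks that attain Strassen's degree bound. Under a mild fan-in condition, we also show that models built from arbitrarily large polynomial blocks of the same degrees, acting on an $n$-dimensional state, must reproduce the hidden layers. Finally, we ask whether uniqueness can be checked on two-layer subnetworks. It can for tapering networks with any number of outputs, whereas for quadratic networks of width three no bounded number of layers suffices.

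## 1 Introduction

A hidden neuron says something about a learned function only if the function determines it. This property, *identifiability*, can be studied algebraically when the activations are polynomials [2]. Usevich, Borsoi, Dérand and Clausel [1] proved a localization theorem for monomial activations: a deep architecture is generically finitely identifiable when suitable two-layer blocks are.

Their paper leaves three connected questions. When is a *given* network unique? Their Appendix E shows that uniqueness of the two-layer blocks is not always enough. What happens for general polynomial activations? And when can networks of *different* architectures compute the same function?

The last question matters for interpretation, because the architecture is chosen by the modeller. Parameter counting does not answer it, even for generic weights. A network of width $n$ and depth $L$ has about $n^2L$ weights, while a freely wired network with the same number of neurons has about $n^2L^2/2$. Such a competitor may also be much deeper, and may create terms of very high degree that later cancel.

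### 1.1 Our contribution

We address all three questions for networks of constant width $n$ whose weight matrices have rank $n$. These networks have at least $n$ inputs and $n$ outputs, and they include plain, residual and densely connected networks.

Our main result, Theorem 6, says that such a network is the **unique smallest network for its function**. Any competitor with no more neurons, and with activations of no larger degree, has the same neurons and the same activations up to unavoidable affine changes. The hypotheses are explicit, and the required degree does not depend on width or depth. Theorem 8 treats unequal degrees, and Theorem 11 treats competitors made of blocks of unlimited size.

We then consider localization of uniqueness for specific weights. It holds in every degree for tapering networks with any number of outputs (Theorem 12). It can also fail at every scale: there are non-unique quadratic networks of arbitrarily large depth all of whose proper subnetworks are unique (Theorem 14).

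The main new tool is Proposition 15. It shows that no leading terms cancel in a network that attains Strassen's degree bound for a regular map.

### 1.2 Related works

**Polynomial NNs.** Generic identifiability within a fixed architecture is studied in [1, 3]. Massarenti and Mella [4] prove generic global identifiability for at least two outputs, when each layer of width $d_\ell$ has degree at least $2d_\ell-1$. Explicit conditions on the weights are known for monomials of high degree [5]. They are also known for generic polynomial activations whose degree is quadratic in the width [6, 7]. These results cover arbitrary width profiles, which our main theorem does not. Tang et al. [9] recover networks of even degree at least four, assuming nonnegative higher-layer weights and a spectral gap.

The closest work is that of Dahlgren, Marchetti and Kohn [8], on residual networks $y\mapsto y+\sigma(Wy+c)$ of low degree. There the architecture and activation are fixed, and each output contains a single neuron of the last layer. Their nondegeneracy condition is weaker than our rank condition. Our final step, the comparison of approximate roots in (F4) below, is the classical argument that they also use.

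**NN identifiability.** Fefferman [10] and Vlačić and Bölcskei [11] identify sigmoidal networks together with their architectures. Their arguments follow the complex poles of the activation, so they do not apply to polynomials.

**Algebraic complexity and decomposition.** The lower bound on size in Theorem 6 is Strassen's degree bound [12]. Our contribution is the case of equality. Optimal algorithms have been classified for several bilinear maps [13, 14]. The fact that layered power-map equations form a Gröbner basis is known in cryptanalysis [16]. Theorem 11 is in the spirit of Ritt's theory of univariate decomposition [15]. Passing to leading forms is the truncation of [1].

## 2 Setup and background

### 2.1 Networks with arbitrary wiring

All statements hold over $\mathbb R$ and $\mathbb C$ unless indicated otherwise, and we prove them over $\mathbb C$. Neurons are regarded as polynomials in the input $x=(x_1,\dots,x_d)$.

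**Definition 1 (Network).** A *network* $\mathcal M$ with $s$ neurons is a sequence
$$h_k=\tau_k(b_k),\qquad k=1,\dots,s,$$
together with outputs that are affine functions of $x,h_1,\dots,h_s$. The *preactivation* $b_k$ is an affine function of $x,h_1,\dots,h_{k-1}$. The *activation* $\tau_k$ is a univariate polynomial of degree $m_k\ge2$. The *Bézout number* of $\mathcal M$ is $\beta(\mathcal M)=m_1\cdots m_s$.

This definition covers every acyclic wiring. Neurons with affine activations can be absorbed into the weights and are not counted.

**Definition 2 (Full-rank network).** A *layered network of width $n$*, with $L\ge2$ layers and degrees $r_1,\dots,r_{L-1}\ge2$, is given by $g_0=x$ and
$$a_\ell=W_\ell\, g_{\ell-1}+A_\ell(g_0,\dots,g_{\ell-2})\quad(1\le\ell\le L),$$
$$g_{\ell j}=\sigma_{\ell j}(a_{\ell j})\quad(1\le\ell<L,\ 1\le j\le n).$$
Its output is $F=a_L$. Each $\sigma_{\ell j}$ is any polynomial of degree $r_\ell$. The affine maps $A_\ell$ carry the biases and skip connections, and $A_1$ is constant. The network is *full-rank* if every $W_\ell$ has rank $n$.

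Following [1], a *PNN* has monomial activations $\rho_r(t)=t^r$, arbitrary widths and no skip connections. An *hPNN* is a PNN without biases, and we denote it by $(W_1,\dots,W_L)$.

### 2.2 Equivalent representations

**Definition 3 (Equivalence).** Two networks computing the same function are *equivalent* if their neurons can be matched bijectively so that matched neurons $\sigma(a)$ and $\tau(b)$ satisfy
$$b=\alpha a+\alpha_0,\qquad \tau(\alpha t+\alpha_0)=\gamma\sigma(t)+\gamma_1t+\gamma_0,\qquad\alpha\gamma\ne0 .$$

These changes can always be compensated by the weights, with the term $\gamma_1t$ traded for skip connections. As in [1], a PNN or hPNN is *unique* if all its representations in the same architecture arise by permuting and rescaling hidden neurons.

**Example 4 (Running example, from [1]).** The Pythagorean identity gives
$$\big((x_1^2+x_2^2)^2,\ (x_1^2-x_2^2)^2\big)=\big((x_1^2+x_2^2)^2,\ (x_1^2+x_2^2)^2-(2x_1x_2)^2\big).$$
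Both sides are quadratic hPNNs of width two. The first has first-layer preactivations $x_1,x_2$, and the second has $x_1\pm x_2$.

**Definition 5 (Butterfly and fan-in).** A matrix has a *butterfly* if, after its columns are permuted, two of its rows are nonzero multiples of
$$(\lambda,\mu,0,\dots,0)\quad\text{and}\quad(\lambda,-\mu,0,\dots,0),\qquad\lambda\mu\neq0.$$
A layered network has *fan-in at least three* if every row of $W_2,\dots,W_{L-1}$ has at least three nonzero entries.

## 3 Main results

### 3.1 Main results on identifiability among all architectures

**Theorem 6 (Unique smallest network).** *Let $\mathcal N$ be a full-rank network of width $n$ with $L$ layers, all of whose activations have degree $r\geq2$. If $r=2$, assume that none of $W_2,\dots,W_{L-1}$ has a butterfly. Let $\mathcal M$ be any network with activations of degree at most $r$ that computes the same function.*

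*Then $\mathcal M$ has at least $n(L-1)$ neurons. If it has exactly $n(L-1)$, it is equivalent to $\mathcal N$.*

**Remark 7 (Sharpness).** Example 4 shows that the butterfly condition cannot be dropped. For $r=2$, one extra neuron already lets a competitor avoid some neurons of $\mathcal N$. Indeed, $a^2$ and $b^2$ are linear combinations of $(a+b)^2$, $(a-b)^2$ and $(a+2b)^2$.

When degrees vary, a neuron may be split into several, as in $t^6=(t^2)^3$. Splitting preserves the Bézout number, which is then the appropriate measure of size.

**Theorem 8 (Unequal degrees).** *Let $\mathcal N$ be a full-rank network with arbitrary degrees $r_\ell\geq2$ and fan-in at least three. Every network $\mathcal M$ computing the same function has $\beta(\mathcal M)\ge\beta(\mathcal N)$.*

*If equality holds, every preactivation of $\mathcal N$ is an affine function of a single preactivation of $\mathcal M$. If in addition $\mathcal M$ has no more neurons than $\mathcal N$, the two networks are equivalent.*

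### 3.2 Implications for specific architectures

**Corollary 9 (Plain networks).** *A PNN satisfying the hypotheses of Theorem 6 is unique, with or without biases.*

*Proof.* Apply Theorem 6 to a PNN of the same architecture. Its preactivations in layer $\ell$ have degree at most $r^{\ell-1}$, so the matching preserves layers.

For $r\ge3$, the coefficient of $t^{r-1}$ in Definition 3 gives $\alpha_0=0$. For $r=2$, the span of $1$ and the competitor's neurons in layer $\ell$ contains $a_{\ell+1}$, so it equals $\operatorname{span}(1,g_\ell)$. This space therefore contains $2\alpha\alpha_0a_{\ell j}$, and comparing degrees gives $\alpha_0=0$.

Thus the preactivations agree up to permutation and scaling. Linear independence of $1$ and the entries of $g_{\ell-1}$ then determines the weights and biases of layer $\ell$. ∎

**Corollary 10 (Residual networks).** *Let $y_0=x$ and*
$$y_\ell=y_{\ell-1}+U_\ell\,\sigma(V_\ell\, y_{\ell-1}+c_\ell),\qquad 1\le\ell<L,$$
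*with $n\le d$ neurons per block and $\sigma$ any polynomial of degree $r\ge2$. Suppose that $V_1$, $U_{L-1}$ and all $V_\ell U_{\ell-1}$ have rank $n$. If $r=2$, suppose that no $V_\ell U_{\ell-1}$ has a butterfly. Then, up to equivalence, this is the unique smallest network computing $y_{L-1}$ with activations of degree at most $r$.*

*Proof.* Unrolling the recursion gives Definition 2 with $W_1=V_1$, $W_\ell=V_\ell U_{\ell-1}$ and $W_L=U_{L-1}$. ∎

The next result bounds the dimension of the competitor's state and places no bound on its number of neurons.

**Theorem 11 (Arbitrary blocks).** *Let $\mathcal N$ be a full-rank network with $n$ inputs, $n$ outputs, width $n$ and fan-in at least three. Suppose that*
$$F=G_{L-1}\circ\cdots\circ G_1,$$
*where each $G_\ell$ is a polynomial self-map of $n$-space of degree at most $r_\ell$. Then $G_\ell\circ\cdots\circ G_1$ is an invertible affine function of $a_{\ell+1}$ for every $\ell$.*

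The blocks $G_\ell$ may be overcomplete layers, gated units or any other polynomial maps. Whenever such a model computes $F$, it can be stitched to $\mathcal N$ by an affine map at every depth.

### 3.3 Localization of uniqueness

Question (A) of [1, Appendix E] asks whether an hPNN is unique when all its blocks $(W_\ell,W_{\ell+1})$ are. The answer is positive when the widths drop by at least two, in the following sense.

**Theorem 12 (Tapering networks).** *Let $(W_1,\dots,W_L)$ be an hPNN with degrees $r_\ell\ge2$ and any number of outputs. Assume that $W_1$ has full row rank. Assume also that each of $W_2,\dots,W_{L-1}$ has full row rank after any two of its columns are deleted. The following are equivalent.*

1. *The hPNN is unique.*
2. *Every block $(W_\ell,W_{\ell+1})$ is unique.*
3. *For each $\ell<L$, the matrix $W_{\ell+1}$ has no zero column and, if $r_\ell=2$, no two proportional columns.*

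**Example 13 (One column is not enough).** Over $\mathbb C$, let $\omega=e^{2\pi i/3}$ and
$$F=(x_1^3+\omega x_2^3+\omega^2x_3^3)^3-(x_1^3+\omega^2x_2^3+\omega x_3^3)^3 .$$
Both blocks are unique, by the case $L=2$ of Theorem 12. The matrix $W_2$ has full row rank after any one column is deleted. However, $F$ is a multiple of $(x_1^3-x_2^3)(x_2^3-x_3^3)(x_3^3-x_1^3)$. The discrete Fourier transform permutes the nine linear factors up to scalars, and so gives a second representation.

For quadratic networks of constant width, inspecting longer blocks does not restore localization.

**Theorem 14 (Uniqueness is not local).** *For every $L\ge4$ there is a quadratic hPNN $(W_1,\dots,W_L)$ with invertible $3\times3$ integer weight matrices that is not unique, although every proper subnetwork $(W_i,\dots,W_j)$ is unique.*

## 4 Proofs and main tools

This section proves Theorems 6 and 8. Theorems 11, 12 and 14 are proved in Appendices A, B and C.

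### 4.1 Leading forms and regular maps

Let $S=\mathbb C[x_1,\dots,x_d]$. We write $\bar f$ for the top homogeneous part of $f$. The notation $f\propto g$ means equality up to a nonzero scalar, and $O(\delta)$ denotes a polynomial of degree at most $\delta$.

A tuple $u=(u_1,\dots,u_d)$ of degrees $D_i\ge1$ is *regular* if the $\bar u_i$ vanish simultaneously only at the origin. We use four standard facts; see [17] for the first two.

**(F1)** Suppose that $k$ forms of positive degree have a common zero set of codimension $k$. Then they are algebraically independent and form a regular sequence in any order. Moreover, $S$ is a free graded module over the ring they generate. In particular, coprime elements of that ring remain coprime in $S$.

**(F2)** If $u$ is regular, its general fiber has $N=\prod_i D_i$ points. For the degree filtration, the associated graded algebra of $S/(u)$ is $S/(\bar u)$, with Hilbert series $\prod_i(1+t+\dots+t^{D_i-1})$.

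**(F3)** Let $V$ be a finite-dimensional filtered vector space, with a basis $v_i\in V_{\le\delta_i}$. Then
$$\sum_i\delta_i\ge\sum_j j\dim\operatorname{gr}_jV.$$
Equality holds exactly when the classes of the $v_i$ in $\operatorname{gr}_{\delta_i}V$ form a basis of $\operatorname{gr}V$. This follows by summing the inequalities $\#\{i:\delta_i>j\}\ge\dim V/V_{\le j}$ over $j\geq0$.

**(F4)** Suppose that $\bar f=\bar g$ has degree $R\geq1$ and that $f^r-g^r=O((r-1)R)$. Then $f-g$ is constant. Indeed, its cofactor $\sum_if^ig^{r-1-i}$ has degree exactly $(r-1)R$.

### 4.2 Equality in the degree bound

**Proposition 15.** *Let a network $\mathcal M$ compute a regular tuple $u$ of degrees $D_1,\dots,D_d$. Then $\beta(\mathcal M)\ge\prod_iD_i$. If equality holds and $T=\operatorname{span}(1,x_i,h_k)$, then both*
$$(1,\ x_i,\ \bar h_k)\qquad\text{and}\qquad(1,\ \bar u_i,\ \bar b_k)$$
*are bases of $\operatorname{gr}T$, the span of the leading forms of elements of $T$.*

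*Proof.* **Step 1: a second system of coordinates.** Introduce a variable $H_k$ for each neuron. The outputs and preactivations become affine functions $U_i$ and $B_k$ of $(x,H)\in\mathbb C^{d+s}$. Put
$$E_k=H_k-\tau_k(B_k),\qquad\text{so that}\qquad\mathbb C[x,H]/(E)=S.$$
By (F2), for general $c$ the system $E=0$, $U=c$ has $N=\prod_iD_i$ solutions.

Homogenize $E_k$ in degree $m_k$, and $U_i-c_i$ in degree one. By Bézout's inequality [18, Example 8.4.2], the projective solution set has at most $\prod_k m_k$ irreducible components. Each affine solution is a component, so $N\le\beta(\mathcal M)$.

Assume equality from now on. Then there is no solution at infinity. Since $m_k\ge2$, the equations at infinity say that the linear parts of all $U_i$ and $B_k$ vanish. These $d+s$ linear forms are therefore independent, and $(U,B)$ is a system of affine coordinates on $\mathbb C^{d+s}$.

**Step 2: a monomial basis.** In these coordinates, $E_k$ is an affine function minus $\tau_k(B_k)$. Its leading monomial for a graded order is $B_k^{m_k}$. These monomials are pairwise coprime, so the $E_k$ form a Gröbner basis. Hence the products
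$$b^\alpha=\prod_kb_k^{\alpha_k},\qquad0\le\alpha_k<m_k,$$
form a basis of $S$ over $\mathbb C[u]$, and thus a basis of $S/(u)$.

In particular, $(1,u,b)$ and $(1,x,h)$ are both bases of $T$, and no $b_k$ is constant.

**Step 3: the Jacobian.** Let $J=\det(\partial u/\partial x)$. The matrix $\partial E/\partial H$ is unitriangular. Taking the Schur complement shows that $\det\partial(U,E)/\partial(x,H)$ equals $J$ modulo $(E)$. Computing this determinant in the coordinates $(U,B)$ gives
$$J\ \propto\ \det\big(\operatorname{diag}(\tau_k'(b_k))-M\big),$$
where $M=\partial H/\partial B$ is a constant matrix.

Every $\tau_k'(b_k)$ is nonconstant. Their product therefore has larger degree than every other term of the determinant. On the other hand, the $\bar u_i$ are algebraically independent, so $\deg J=\sum_i(D_i-1)$. We obtain
$$\sum_k(m_k-1)\deg b_k=\sum_i(D_i-1).\tag{1}$$

**Step 4: no cancellation.** By (1), the degrees of the $b^\alpha$ sum to $\frac N2\sum_i(D_i-1)$. By (F2), this is the minimum in (F3) for $V=S/(u)$. So the $\bar b^\alpha$ form a basis of $S/(\bar u)$.

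It follows that $1$, the $\bar u_i$ and the $\bar b_k$ are linearly independent in $S$. They thus form a basis of $\operatorname{gr}T$.

Finally, (1) can be rewritten as
$$d+\sum_k\deg h_k=\sum_iD_i+\sum_k\deg b_k.$$
The two bases of $T$ have the same degree sum, so (F3) gives the assertion for $(1,x,h)$ as well. ∎

### 4.3 Perfect powers in a layered network

Let $\mathcal N$ be a full-rank network. After a linear change of the input, $W_1=[\,I_n\ \ 0\,]$. After rescaling outgoing weights, all activations are monic. Neither change affects butterflies or fan-in.

Put $R_\ell=r_1\cdots r_\ell$, with $R_0=1$, and define
$$q_1=(x_1,\dots,x_n),\qquad y_{\ell j}=q_{\ell j}^{r_\ell},\qquad q_{\ell+1}=W_{\ell+1}y_\ell .$$
By induction, each of these tuples has common zero set $\{x_1=\dots=x_n=0\}$. Biases and skip connections contribute terms of lower degree. Thus, for $\ell<L$, the form $q_{\ell j}=\bar a_{\ell j}$ has degree $R_{\ell-1}$, and $y_{\ell j}=\bar g_{\ell j}$ has degree $R_\ell$.

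For a tuple $e=(e_1,\dots,e_n)$ of divisors of $r_\ell$, let
$$C_{\ell,e}=\mathbb C[q_{\ell1}^{e_1},\dots,q_{\ell n}^{e_n}].$$
This is the ring of invariants in $\mathbb C[q_\ell]$ of the group $\Gamma_e$ that multiplies each $q_{\ell j}$ by $e_j$-th roots of unity. For $2\le\ell<L$ we have $\mathbb C[q_\ell]=\mathbb C[y_{\ell-1}]$.

When the fan-in is at least three, we have the following observation.

**(★)** Rescaling a single variable $q_{\ell j}$ cannot send $y_{\ell-1,i}$ to a multiple of $y_{\ell-1,i'}$ with $i'\ne i$.

Otherwise the difference between $y_{\ell-1,i}$ and its image would be a nonzero multiple of $q_{\ell j}$. Row $j$ of $W_\ell$ would then have only two nonzero entries.

A *perfect power* is a polynomial $w^p$ with $w\in S$ nonconstant and $p\ge2$.

**Lemma 16.** *Assume the hypotheses on $\mathcal N$ of Theorem 6 or of Theorem 8, and let $1\le\ell<L$.*

1. *An irreducible element of $\mathbb C[y_\ell]$ that is a perfect power is proportional to some $y_{\ell j}$.*
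2. *Suppose that the fan-in is at least three. An irreducible element of $C_{\ell,e}$ that is a perfect power is proportional to some $q_{\ell j}^{e_j}$ or, if $\ell\ge2$, to some $y_{\ell-1,i}$. Moreover, no $q_{\ell j}$ is a perfect power.*

*Proof.* We use induction on $\ell$. Part 1 concerns $e=(r_\ell,\dots,r_\ell)$. Let $f\in C_{\ell,e}$ be irreducible and a $p$-th power in $S$. Suppose that $f$ is not proportional to any $q_{\ell j}^{e_j}$.

Then no $q_{\ell j}$ divides $f$ in $\mathbb C[q_\ell]$. The quotient by $\Gamma_e$ is unramified off the coordinate hyperplanes. Hence $f$ is squarefree in $\mathbb C[q_\ell]$, and its irreducible factors form one $\Gamma_e$-orbit up to scalars. For $\ell=1$, this contradicts $f$ being a perfect power.

Let $\ell\ge2$. By (F1), the factors are pairwise coprime in $S$, so each is a $p$-th power. By induction they are proportional to distinct entries of $y_{\ell-1}$. In particular, they are linearly independent linear forms in $q_\ell$.

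Consider first the setting of Theorem 6. Suppose that one factor involves exactly $t$ of the $q_{\ell j}$, where necessarily $t\ge2$. Its orbit has $r^{t-1}$ elements up to scalars and lies in a space of dimension $t$. So $r^{t-1}\le t$, which forces $r=t=2$. Two forms $\lambda q_{\ell j}\pm\mu q_{\ell j'}$ are then proportional to two entries of $y_{\ell-1}$. Solving for $q_{\ell j}$ and $q_{\ell j'}$ exhibits a butterfly in $W_\ell$, a contradiction.

Now suppose that the fan-in is at least three. By (★) the orbit has a single element, so $f\propto y_{\ell-1,i}$. This form has too small a degree to lie in $\mathbb C[y_\ell]$, which also gives part 1.

For the last assertion, $q_{1j}$ is linear. For $\ell\ge2$, the form $q_{\ell j}$ is irreducible in $\mathbb C[y_{\ell-1}]$ and involves at least three of its variables. By part 1 it is not a perfect power. ∎

### 4.4 Proof of the main result

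We prove Theorems 6 and 8 together.

**The lower bound.** Keep $n$ outputs for which the corresponding submatrix of $W_L$ is invertible, and call this submatrix $W_L$. Denote these outputs by $u_1,\dots,u_n$. Append $u_i=x_i$, for $n<i\le d$, as further outputs of $\mathcal M$.

The tuple $u$ is regular, and the product of its degrees is $R_{L-1}^n=\beta(\mathcal N)$. Proposition 15 gives $\beta(\mathcal M)\ge\beta(\mathcal N)$. In Theorem 6 it follows that
$$r^s\ge\beta(\mathcal M)\ge r^{n(L-1)}.$$
If $s=n(L-1)$, then $\beta(\mathcal M)=\beta(\mathcal N)$ and every $m_k$ equals $r$. For both theorems we may now assume $\beta(\mathcal M)=\beta(\mathcal N)$.

**Leading forms.** We claim that the neurons of $\mathcal M$ split into chains $k_1,\dots,k_t$, one for each neuron $(\ell,j)$ of $\mathcal N$, such that
$$\bar h_{k_1}\propto q_{\ell j}^{r_\ell},\qquad\bar h_{k_{i+1}}\propto\bar b_{k_i},\qquad\bar b_{k_t}\propto q_{\ell j}.\tag{2}$$
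All the forms in the chain will be multiples of powers of $q_{\ell j}$.

We build the chains in decreasing order of $\deg h_k$. Consider the leading forms of $u_1,\dots,u_n$ and of those $b_k$ with $\deg h_k>\delta$. Let $P_\delta$ be the span of the ones that have degree at most $\delta$. We show by descending induction on $\delta$ that
$$P_\delta=\operatorname{span}(q_{\ell1}^{e_1},\dots,q_{\ell n}^{e_n})\tag{3}$$
for some $\ell$ and some divisors $e_j$ of $r_\ell$. Whenever all $e_j=1$ and $\ell\ge2$, we rewrite the right side as $\operatorname{span}(y_{\ell-1})$ and start the chains of layer $\ell-1$.

The largest degree of an $h_k$ exceeds the degree of every $b_k$. By Proposition 15 it is therefore the degree of an output. So no $h_k$ has degree above $R_{L-1}$, and (3) holds for $\delta=R_{L-1}$, with $\ell=L-1$ and all $e_j=r_\ell$.

Suppose that (3) holds for some $\delta\ge2$. Every $b_k$ of degree $\delta$ has $\deg h_k>\delta$. By Proposition 15, the $\bar h_k$ of degree $\delta$ thus form a basis of the span of the $q_{\ell j}^{e_j}$ of degree $\delta$. If this span is zero, then $P_{\delta-1}=P_\delta$.

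Otherwise $\delta$ is the largest degree in (3), and our convention gives $\delta>R_{\ell-1}$. Each $\bar h_k$ of degree $\delta$ is a perfect power. It is irreducible in $C_{\ell,e}$, being linear in the generators. By Lemma 16, these $\bar h_k$ are the $q_{\ell j}^{e_j}$ of degree $\delta$, up to order and scalars. Thus
$$\bar b_k^{\,m_k}\propto q_{\ell j}^{e_j}.$$

In Theorem 6 we have $m_k=e_j=r$ at every such stage, so only part 1 of the lemma is needed, and $\bar b_k\propto q_{\ell j}$. In Theorem 8, the form $q_{\ell j}$ is not a perfect power. Unique factorization then gives $m_k\mid e_j$ and $\bar b_k\propto q_{\ell j}^{e_j/m_k}$.

Append each such neuron $k$ to chain $(\ell,j)$, and replace $e_j$ by $e_j/m_k$. This proves (3) for $\delta-1$. At $\delta=1$ every neuron has been assigned and every chain is complete, which proves the claim.

**Lower-order terms.** We show by descending induction on $\ell$ that $a_{\ell j}$ is an affine function of the last preactivation in chain $(\ell,j)$. This implies $a_{\ell j}\in T$. The entries of $a_L$ lie in $T$ by definition.

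Write $R=R_{\ell-1}$ and $r=r_\ell$. By Proposition 15 and (2), every degree in $(R,rR]$ attained in $T$ is a multiple of $R$. Consequently, for $2\le e\le r$,
$$f,f'\in T,\quad\bar f=\bar f',\quad\deg f=eR\quad\Longrightarrow\quad f-f'=O((e-1)R).\tag{4}$$

Let $v$ be the last preactivation of chain $(\ell,j)$, scaled so that $\bar v=q_{\ell j}$. Suppose that a neuron of the chain satisfies
$$b_k\propto v^e+O((e-1)R),$$
as the last one does with $e=1$. Then
$$h_k\propto v^{em_k}+O((em_k-1)R).$$
By (2) and (4), the preceding preactivation in the chain has this form too. Moving up the chain, we reach $h_{k_1}\propto v^r+O((r-1)R)$.

Let $z$ be the $j$-th entry of $W_{\ell+1}^{-1}a_{\ell+1}$. It lies in $T$ by induction, and
$$z=\sigma_{\ell j}(a_{\ell j})+O(R).\tag{5}$$
Apply (4) to $z$ and a multiple of $h_{k_1}$. This gives $a_{\ell j}^r-v^r=O((r-1)R)$. By (F4), $a_{\ell j}-v$ is constant, which completes the induction.

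**Activations.** Suppose that $\mathcal M$ has no more neurons than $\mathcal N$. Then every chain consists of a single neuron $k$, and $T$ has no degrees strictly between $R$ and $rR$.

Write $b_k=\alpha a_{\ell j}+\alpha_0$, and choose $\gamma$ with $\bar h_k=\gamma\bar z$. Then $h_k-\gamma z=O(R)$. By (5),
$$\tau_k(\alpha a_{\ell j}+\alpha_0)-\gamma\,\sigma_{\ell j}(a_{\ell j})=O(R).$$
Since $a_{\ell j}$ has degree $R$, the polynomial $\tau_k(\alpha t+\alpha_0)-\gamma\sigma_{\ell j}(t)$ is affine. The networks are therefore equivalent. If both are real, all the constants are real. ∎

## 5 Discussion

Under the hypotheses of Theorem 6, the hidden neurons and their activations belong to the function itself. They make up its only representation of minimum size, whatever depth and wiring are allowed. The hypotheses can be checked on one weight matrix at a time. Theorem 14 shows that the quadratic exception cannot be removed by requiring uniqueness of subnetworks of bounded depth.

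The main limitation is the rank condition. The degree bound is tight for our networks because they have constant width and at least as many inputs and outputs as that width. For tapering networks with few outputs, Theorem 12 gives uniqueness only within the same architecture. We do not know whether a generic scalar-output network of fixed low degree is the smallest among all wirings. We also do not classify the representations of quadratic networks that contain butterflies, and we give no stability estimates.

## Appendix A. Decompositions into arbitrary blocks

We keep the notation of Section 4.3, with $d=n$ and fan-in at least three. Let $K=\mathbb C(x)$, and let $K_{\ell,e}$ be the fraction field of $C_{\ell,e}$. Then
$$[K:K_{\ell,e}]=R_{\ell-1}^n\prod_je_j.$$

Suppose that $w\in K\setminus K_{\ell,e}$ and $w^p\in K_{\ell,e}$, with $p$ prime. Multiplying $w$ by an element of $K_{\ell,e}$, we can arrange that $w^p\in C_{\ell,e}$ and that its irreducible factors there have exponents below $p$. We then call $w$ *normalized*. In that case $w^p$ is nonconstant. By (F1) and unique factorization, each of its irreducible factors in $C_{\ell,e}$ is a $p$-th power in $S$.

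**Lemma A.1.** *For every field $E$ with $K_{\ell,e}\subsetneq E\subseteq K$, there are a prime $p$ and an element $w\in E\setminus K_{\ell,e}$ such that $w^p\in K_{\ell,e}$.*

*Proof.* Put $k=K_{\ell,e}$ and use induction on $[K:k]$. If all $e_j=1$, then $\ell\ge2$, and we regard $k$ as $\mathbb C(y_{\ell-1})$. So we may assume that a prime $\pi$ divides some $e_j$.

Let $e'$ be obtained by replacing $e_j$ with $e_j/\pi$. Put $k'=K_{\ell,e'}$ and $\theta=q_{\ell j}^{e_j/\pi}$. The extension $k'=k(\theta)$ is cyclic of degree $\pi$. A generator $\phi$ of its Galois group is induced by rescaling $q_{\ell j}$.

If $k'\subseteq E$, take $w=\theta$. Otherwise $E\cap k'=k$, and $\phi$ extends to a generator of $\operatorname{Gal}(Ek'/E)$. Since $Ek'\ne k'$, induction gives a normalized $w\in Ek'\setminus k'$ with $w^p\in C_{\ell,e'}$. The element $\phi w$ is normalized as well.

Let $f$ be an irreducible factor of $w^p$. Both $f$ and $\phi f$ are perfect powers. By Lemma 16, each is proportional to some $q_{\ell i}^{e_i'}$ or some $y_{\ell-1,i}$. Forms of the first kind are eigenvectors of $\phi$. By (★), $\phi$ cannot send a form of the second kind to a multiple of a different one. Hence $\phi f\propto f$.

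It follows that $\phi w=\zeta w$ for a constant $\zeta$ with $\zeta^\pi=1$. Some product $w\theta^i$ is therefore fixed by $\phi$. It lies in $E\setminus k'$, and its $p$-th power lies in $E\cap k'=k$. ∎

**Proof of Theorem 11.** The case $L=2$ is immediate. Let $L\ge3$, and put $\ell=L-1$, $r=r_\ell$ and $R=R_{\ell-1}$. Write $F=G\circ f$, where $G=G_{L-1}$ and $\deg f\le R$. It suffices to show that $f$ is an invertible affine function of $a_\ell$. We can then apply induction to the shorter network with output $a_\ell$.

Let $G^*$ and $f^*$ be the homogeneous parts of degrees $r$ and $R$. Then $G^*(f^*)=W_Ly_\ell$. So the entries of $f^*$ vanish simultaneously only at the origin. Thus $B=\mathbb C[f^*]$ is a polynomial ring containing $\mathbb C[y_\ell]$, and its fraction field $E$ satisfies $[K:E]=R^n$.

Choose $e$ with $C_{\ell,e}\subseteq B$ and $\prod_je_j$ minimal. Suppose that some $e_j>1$. Then $K_{\ell,e}\subsetneq E$, and Lemma A.1 gives a normalized $w\in E\setminus K_{\ell,e}$. Since $B$ is integrally closed, $w\in B$.

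The ring $B$ is finite over $C_{\ell,e}$, so (F1) also applies inside $B$. An irreducible factor of $w^p$ in $C_{\ell,e}$ is therefore a $p$-th power in $B$, and its degree exceeds $R$. By Lemma 16, this factor is proportional to some $q_{\ell j}^{e_j}$, and $p\mid e_j$. Hence $q_{\ell j}^{e_j/p}\in B$, which contradicts minimality.

We conclude that the entries of $q_\ell$ lie in $B$. By degree, they span the same space as the entries of $f^*$. After an invertible linear change of $f$, we have $f^*=q_\ell$ and $G^*=W_L\rho_r$.

The $j$-th entry of $W_L^{-1}F$ now equals both $f_j^r+O((r-1)R)$ and $a_{\ell j}^r+O((r-1)R)$. By (F4), $f-a_\ell$ is constant. ∎

## Appendix B. Tapering networks

**Proof of Theorem 12.** Suppose that condition 3 fails at layer $\ell$. If $W_{\ell+1}$ has a zero column, we can replace the corresponding row of $W_\ell$ by zero. If $r_\ell=2$ and two columns are proportional, the two neurons enter only through a binary quadratic form, which has infinitely many diagonalizations. In both cases we obtain a representation with new preactivations in layer $\ell$. So conditions 1 and 2 fail.

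It remains to show that condition 3 implies condition 1, since the case $L=2$ then gives condition 2.

Assume $W_1=[\,I\ \ 0\,]$, and regard $F$ as a function of the first $m$ inputs, where $m$ is the first hidden width. We prove by induction on $L$ that the hPNN is unique and that $F$ is *concise*: no nonzero constant vector $v\in\mathbb C^m$ satisfies $\partial_vF=0$.

Put $S=\mathbb C[x_1,\dots,x_m]$, $r=r_1$ and $q=W_2\rho_r(x)$. Write $F=\Phi(q)$. For $L=2$ the map $\Phi$ is the identity, and for $L\ge3$ it is concise by induction.

*Claim: if $\lambda$ is a nonzero linear form and $\lambda^{r-1}$ divides $\partial_vF$, then $\lambda^{r-1}$ divides $\partial_vq$.*

This is trivial for $L=2$, so let $L\ge3$. As in the Jacobian certificate of [1], we use freeness over a subring.

No nonzero vector in the row space of $W_2$ is supported on two coordinates. The coordinate functions therefore restrict to pairwise independent linear forms on $\ker W_2$. By Kummer theory, their $r$-th roots generate an extension of degree $r^m$ of the function field of $\ker W_2$.

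The ring $S/(q)$ is free over $\mathbb C[\ker W_2]$, with basis $x^\alpha$ for $0\le\alpha_i<r$. It thus embeds in that extension and is a domain. The form $\lambda$ is nonzero in it. Hence $(q,\lambda^{r-1})$ is a regular sequence.

By (F1), $S/(\lambda^{r-1})$ is a free graded $\mathbb C[q]$-module. Since $\deg q=r$, a basis of its part of degree $r-1$ extends to a module basis. In this module,
$$\sum_j(\partial_vq_j)\,(\partial_j\Phi)(q)=0 .$$
Expanding the $\partial_vq_j$ in that basis gives relations with constant coefficients among the $\partial_j\Phi$. Conciseness of $\Phi$ forces all these coefficients to vanish, which proves the claim.

Let $w_i$ denote the columns of $W_2$. They are nonzero, so
$$\partial_vq=r\sum_iv_ix_i^{r-1}w_i$$
is nonzero whenever $v\ne0$. This gives conciseness of $F$ for $L=2$. For $L\ge3$ we have $m\ge3$. If $\partial_vF=0$, the claim applied to two independent forms $\lambda$ gives $\partial_vq=0$. So $F$ is concise in this case too.

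Now take another representation $(W_1',\dots,W_L')$. Conciseness gives $\ker W_1'\subseteq\ker W_1$, so $W_1'=[\,M\ \ 0\,]$ with $M$ invertible. Let $\lambda$ be a row of $M$, and let $v$ be the corresponding column of $M^{-1}$. Then $\lambda^{r-1}$ divides $\partial_vF$. By the claim,
$$\sum_iv_ix_i^{r-1}w_i=c\,\lambda^{r-1}$$
for a nonzero constant vector $c$.

If $r\ge3$, the left side has no mixed monomials, so $\lambda$ involves one variable. If $r=2$, then $v_iw_i=\lambda_ic$ for all $i$, and condition 3 gives the same conclusion.

After permuting and rescaling, we may therefore take $M=I$. Since $\rho_r$ is dominant, $(W_2,\dots,W_L)$ and $(W_2',\dots,W_L')$ compute the same function. Induction finishes the proof. ∎

## Appendix C. Non-uniqueness that no subnetwork detects

**Proof of Theorem 14.** Let $W_1=W_L=I$, and put
$$W_2=\begin{pmatrix}1&1&-2\\0&0&1\\1&-1&0\end{pmatrix},\qquad
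W_{L-1}=\begin{pmatrix}1&1&0\\-1&-4&1\\1&-1&0\end{pmatrix},$$
$$W_\ell=\begin{pmatrix}3&9&-2\\-1&-4&1\\1&-1&0\end{pmatrix}\qquad(3\le\ell\le L-2).$$
Each displayed matrix has determinant $2$, and only $W_{L-1}$ has a butterfly.

In this appendix, $a_\ell,b_\ell,c_\ell$ denote the three preactivations of layer $\ell$. For $2\le\ell\le L-1$, put
$$N_\ell=a_{\ell-1}^2+b_{\ell-1}^2,\qquad c_\ell'=2a_{\ell-1}b_{\ell-1}.$$
Since $c_\ell=a_{\ell-1}^2-b_{\ell-1}^2$, we have $c_\ell^2+c_\ell'^2=N_\ell^2$. The weights give $N_\ell=a_\ell+2b_\ell$ for $\ell\le L-2$, and $N_{L-1}=a_{L-1}$. Therefore
$$b_{\ell+1}=c_\ell^2-a_\ell^2-4b_\ell^2=4a_\ell b_\ell-c_\ell'^2\qquad(2\le\ell\le L-2).\tag{6}$$

**A second representation.** Put $c_1'=c_1$, so that $b_2=c_1'^2$. For $\ell\le L-2$, use the preactivations
$$(a_\ell+b_\ell,\ \ a_\ell-b_\ell,\ \ c_\ell').$$
By (6), their squares span the same space as $a_{\ell+1},b_{\ell+1},c'_{\ell+1}$.

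In the last hidden layer, use $(a_{L-1},b_{L-1},c'_{L-1})$. Their squares span the outputs, because $c_{L-1}^2=a_{L-1}^2-c_{L-1}'^2$. We obtain an hPNN of the same architecture that computes the same function and differs from the first in every hidden layer.

**Proper subnetworks.** By Corollary 9, $(W_i,\dots,W_j)$ is unique unless $W_{L-1}$ is one of its interior matrices. It remains to consider $j=L$ and $2\le i\le L-2$. Now $a_i,b_i,c_i$ are independent variables, and "square" means square of a polynomial in them.

Apply Lemma 16 to $(W_i,\dots,W_{L-1})$. For $i<\ell\le L-1$, the irreducible elements of $\mathbb C[a_\ell,b_\ell,c_\ell]$ that are squares are, up to scalars,
$$2a_{\ell-1}^2=N_\ell+c_\ell,\qquad2b_{\ell-1}^2=N_\ell-c_\ell,\qquad2c_{\ell-1}^2=2b_\ell+5N_\ell-3c_\ell .$$
For $\ell=i$ there are none.

By (F1), a product of two independent linear forms in $a_\ell,b_\ell,c_\ell$ is a square only if both factors are. Among the three possible products, only $N_\ell^2-c_\ell^2$ has no term $a_\ell c_\ell$ or $b_\ell c_\ell$. So a nonzero square of the form $\gamma c_\ell^2+Q(a_\ell,b_\ell)$, with $Q$ a quadratic form, is proportional to one of the following:

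- the square of a linear form in $a_\ell,b_\ell$;
- $c_\ell^2$;
- $c_\ell'^2$, which is available only when $\ell>i$.

Take any representation of the subnetwork. Its matrices are invertible, because the function is dominant. Let $V_\ell$ be the span of its preactivations in layer $\ell$. Their squares form a basis of $V_{\ell+1}$.

By the list above, its last hidden layer consists, up to scalars, of $b_{L-1}$ and two of $a_{L-1},c_{L-1},c'_{L-1}$. If $c'_{L-1}$ is not used, this layer agrees with the original one. Corollary 9 applied to $(W_i,\dots,W_{L-1})$ then shows that the two representations are equivalent.

If $c'_{L-1}$ is used, then for $\ell=L-2$ and one choice of sign,
$$V_{\ell+1}=\operatorname{span}\big(a_\ell^2\pm b_\ell^2,\ \ a_\ell b_\ell,\ \ c_\ell^2-a_\ell^2-4b_\ell^2\big).\tag{7}$$
This space does not contain $c_\ell^2$. A basis of squares must therefore consist of $c_\ell'^2$ and two squares of linear forms in $a_\ell,b_\ell$. Hence $\ell>i$ and
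$$V_\ell=\operatorname{span}(a_\ell,b_\ell,c_\ell').$$
This is (7) with $\ell-1$ in place of $\ell$. Repeating the argument leads to (7) with $\ell=i$, where no basis of squares exists. So $c'_{L-1}$ cannot be used, and the subnetwork is unique. ∎
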